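\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\MAX}{MAX}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\supp}{supp}

\title{Exact Representation by Two Hidden ReLU Layers:\\
A Superpolynomial Lower Bound at Subquadratic Fan-In}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constructions of ReLU networks on a polytope decomposition usually give up a
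trifling region around the cell boundaries. It was recently shown that two
hidden layers can do without this region, because they represent every
continuous piecewise linear function exactly. However, the known networks are
exponentially large in the dimension $d$, while the published lower bound is
quadratic. We prove that a network with two hidden layers computing
$\max\{0,x_1,\dots,x_d\}$ has $d^{\Omega(\log d/\log\log d)}$ neurons, provided
that each second-layer neuron has at most $d^{2-\varepsilon}$ inputs. The weights
are arbitrary real numbers and the first layer is unrestricted. The known
constructions use $O(d)$ inputs per neuron, so no network of their kind has
polynomial size. The bound holds at every simple vertex of a polytope
decomposition. In contrast, $O(d^2)$ neurons suffice once a region of arbitrarily
small measure is excused. The proof applies the Laplace transform for cones and
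analyzes the resulting rational identity by residues. The case of unrestricted
fan-in remains open.
\end{abstract}

\section{Introduction}

A ReLU network cuts its input space into polytopes and is affine on each of them.
Li, Zhang, Zeng and Fan \cite{LZZF} argue that approximation theory should
follow this geometry, and they build approximants that are supported in a
prescribed polytope. Behind this programme lies a basic question: how many
neurons does a shallow network need in order to reproduce a given polytope
decomposition? Two gaps stand in the way of an answer.

\begin{itemize}
\item Efficient constructions, such as those in \cite{LZZF,Jin}, are correct
only outside a \emph{trifling region} of small measure. This region can be shrunk
without adding neurons, so it is natural to regard it as a technicality. Whether
it can be removed at small cost, without adding layers, is a separate matter.
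\item Exact representation by two hidden layers is always possible, by a recent
theorem of Brunck, Hertrich, Ruess, Stade and Yehudayoff \cite{BHRSY}. But
already for the maximum of $d+1$ numbers, which has only $d+1$ pieces, the
published size bounds are $2^{O(d\log d)}$ from above \cite{Zim} and
$\Omega(d^2)$ from below \cite{Saf}. None of the constructions is known to have
polynomial size \cite{Myr}.
\end{itemize}

Here we prove a superpolynomial lower bound for a class of networks that contains
these constructions. The difficulty is cancellation. A second-layer neuron can
bend along exponentially many hyperplanes. Almost all of these bends must
cancel against bends of other neurons, and the exact constructions show that they
can. Counting linear regions gives nothing, since the target has so few. Arguments
that are stable under small errors also give nothing, since small networks
approximate the target arbitrarily well. Our approach is algebraic. The Laplace
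transform turns each neuron into a sum of explicit products of simple fractions,
and iterated residues show that the transform of the maximum has no such expansion
with small multiplicities.

\subsection{Main results}

Write $\sigma(t)=\max\{0,t\}$ and $\MAX_d(x)=\max\{0,x_1,\dots,x_d\}$. A
\emph{two-hidden-layer network} is an expression
\begin{equation}\label{eq:net}
c_0+\sum_{j=1}^{m_2}c_j\,\sigma\Big(b_j+\sum_{i=1}^{m_1}a_{ji}\,
\sigma\big(\ell_i(x)+b_i'\big)\Big),
\end{equation}
where the $\ell_i$ are linear forms on $\R^d$ and all coefficients are real. Its
\emph{size} is $m=m_1+m_2$. Its \emph{fan-in} is the largest number of nonzero
weights $a_{ji}$ entering one second-layer neuron.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $d\ge3$ and
$1\le F\le d^2$. If a two-hidden-layer network of size $m$ and fan-in at most $F$
agrees with $\MAX_d$ on a neighborhood of the origin, then
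\begin{equation}\label{eq:main}
\log m\cdot\log\log m\ \ge\ c\,\Big(\log\frac{d^2}{F}\Big)^2 .
\end{equation}
In particular, if $F\le d^{2-\varepsilon}$ with $\varepsilon>0$, then
$m\ge d^{\,c_\varepsilon\log d/\log\log d}$ for some $c_\varepsilon>0$ depending
only on $\varepsilon$.
\end{theorem}

Nothing is assumed about the magnitude or rationality of the weights, about the
first-layer hyperplanes, or about symmetry.

The maximum is the local model of a generic corner. Call an interior point $p$ of
a polytope decomposition a \emph{simple vertex} if there are vectors
$v_0,\dots,v_d$ that span $\R^d$ and sum to zero, such that the cells near $p$ are
the $d+1$ cones with apex $p$ generated by $d$ of these vectors. For instance, all
vertices of the Voronoi diagram of points in general position are simple.

\begin{theorem}\label{thm:vertex}
Let $d\ge3$ and $1\le F\le d^2$. Let $f$ be continuous and affine on each cell of
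a polytope decomposition in $\R^d$, and let $p$ be a simple vertex near which $f$
is not affine. Then every two-hidden-layer network of size $m$ and fan-in at most
$F$ that agrees with $f$ near $p$ satisfies \eqref{eq:main}, with a possibly
smaller absolute constant.
\end{theorem}

These results do not settle whether polynomial size is possible without any
condition on the fan-in. They show that a network of polynomial size, if one
exists, contains a second-layer neuron with at least $d^{2-o(1)}$ inputs.

The paper makes three contributions.
\begin{enumerate}[i)]
\item \textbf{A superpolynomial lower bound.} To our knowledge,
Theorem~\ref{thm:main} is the first superpolynomial size bound for the maximum
that allows real weights and an arbitrary first layer. The networks of
\cite{BHRSY,Zim,Rue} have fan-in $O(d)$, so no choice of such building blocks
leads to polynomial size.
\item \textbf{The price of exactness.} At two hidden layers and subquadratic
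fan-in, removing the trifling region raises the size from quadratic to
superpolynomial.
\item \textbf{A method for controlling cancellation.} We use residues of Laplace
transforms to determine which neurons can cancel one another.
\end{enumerate}

\subsection{Necessity of the trifling region}

The simplest function adapted to a polytope already shows the gap.

\begin{example}\label{ex}
Let $\Delta\subset\R^d$ be a simplex with barycentric coordinates
$\beta_0,\dots,\beta_d$, and let $\psi=\sigma(\min_i\beta_i)$. For $R\ge1$,
following an idea of \cite{SRV}, put
\[
\psi_R=\sum_{j=0}^d\sigma\Big(\beta_j-R\sum_{i\ne j}\sigma(\beta_j-\beta_i)\Big).
\]
This is a two-hidden-layer network of size $O(d^2)$ and fan-in $d+2$. It vanishes
outside $\Delta$, and it equals $\psi$ outside a set whose measure tends to $0$ as
$R\to\infty$. On the other hand, a two-hidden-layer network of fan-in at most
$d^{2-\varepsilon}$ that equals $\psi$ on $\Delta$ has size
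$d^{\Omega(\log d/\log\log d)}$.
\end{example}

\begin{proof}
Each summand lies between $0$ and $\psi$, so $\psi_R$ vanishes outside $\Delta$.
Suppose that $x\in\Delta$ and that its two smallest barycentric coordinates differ
by at least $1/R$. Then the summand of the smallest coordinate equals $\psi(x)$,
and the others vanish. The last assertion is Theorem~\ref{thm:vertex} at the
barycenter.
\end{proof}

Depth removes the obstruction as well. A binary tree of pairwise maxima computes
$\MAX_d$ with $\lceil\log_2(d+1)\rceil$ hidden layers, $O(d)$ neurons and bounded
fan-in \cite{ABMM}. Theorem~\ref{thm:main} therefore separates two hidden layers
from logarithmic depth, at subquadratic fan-in, by a convex function with $d+1$
pieces.

\subsection{Related Work}

Two lines of work are closest to ours. Table~\ref{tab} compares the bounds for
the maximum.

\textbf{Networks on polytope decompositions.}
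Linear finite element functions were represented by deep ReLU networks in
\cite{HLXZ}. Jin \cite{Jin} represents piecewise linear functions on convex
polytope meshes by two hidden layers, away from a thin neighborhood of the mesh
skeleton. The paper \cite{LZZF} gives approximation rates on polytopes in terms of
the Ditzian--Totik modulus, again outside a trifling region.

\textbf{Exact representation of the maximum.}
Every continuous piecewise linear function on $\R^d$ is a signed sum of maxima of
$d+1$ affine functions \cite{WS}. One hidden layer cannot compute $\MAX_2$
\cite{MB}. Logarithmic depth was conjectured to be necessary in \cite{HBDS}, and
depth lower bounds were proved for integer weights \cite{HHL}, for weights with
restricted denominators \cite{AHM}, and for networks compatible with the braid
fan \cite{GHL}. The conjecture was refuted in \cite{BBHSY}. After the
computations of \cite{Rue}, two hidden layers were shown to suffice in every
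dimension \cite{BHRSY}, and an explicit network was given in \cite{Zim}. Both
\cite{BHRSY} and \cite{Zim} use support functions of \emph{paramids}, that is,
pyramids over parallelotopes. The closest lower bound is that of Safran
\cite{Saf}, which is $\Omega(d^2)$ at two hidden layers and needs no condition on
the fan-in. Our first step, which fixes most inputs at negative values, is a
restriction argument in the spirit of \cite{MB,Saf}. The Laplace transform for
cones is due to Lawrence and to Khovanskii and Pukhlikov, see \cite{Bar}. The
calculus of simple fractions and iterated residues is developed in \cite{BV}.

\begin{table}[ht]
\centering\small
\caption{Size of ReLU networks for $\MAX_d$.}\label{tab}
\begin{tabular}{lllll}
\toprule
Reference & Hidden layers & Accuracy & Fan-in & Size\\
\midrule
\cite{ABMM} & $\lceil\log_2(d+1)\rceil$ & exact & $O(1)$ & $O(d)$\\
\cite{SRV} & $2$ & approximate & $O(d)$ & $O(d^2)$\\
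\cite{BHRSY} & $2$ & exact & $O(d)$ & finite\\
\cite{Zim} & $2$ & exact & $O(d)$ & $2^{O(d\log d)}$\\
\cite{Saf} & $2$ & exact & any & $\Omega(d^2)$\\
\textbf{Theorem~\ref{thm:main}} & $2$ & exact & $\le d^{2-\varepsilon}$ &
$d^{\Omega(\log d/\log\log d)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower Bound for the Maximum}

This section reduces Theorem~\ref{thm:main} to three statements, which are proved
afterwards.

\subsection{Notations and definitions}

\begin{itemize}
\item Logarithms are natural, and $[n]=\{1,\dots,n\}$.
\item The standard basis of $\R^n$ is $e_1,\dots,e_n$, and $x_1,\dots,x_n$ are the
coordinate forms. For $T\subseteq[n]$, $\R^T$ is the span of the $e_i$ with
$i\in T$, and $\langle x_T\rangle$ is the span of the $x_i$ with $i\in T$. A vector
or form \emph{involves} $i$ if its $i$-th coefficient is nonzero.
\item A vector $r$ in a space $V$ is regarded as the linear function
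$\xi\mapsto\xi(r)$ on $V^*$. Thus $1/r$ is a rational function of $\xi$. The
function defined by $e_i$ is written $\xi_i$. We identify $(V/S)^*$ with the space
of forms that vanish on $S$.
\item The target of our expansions is
\[
\Omega_n=\frac1{\xi_1\cdots\xi_n\,(\xi_1+\dots+\xi_n)} .
\]
\end{itemize}

\begin{definition}[Ridge sum]
A \emph{ridge sum} on $\R^n$ is a function $g=a+\sum_i\alpha_i\sigma(\ell_i)$,
where $a$ is a linear form, $\alpha_i\ne0$, and the $\ell_i$ are nonzero linear
forms, no two of them proportional. The $\ell_i$ are its \emph{walls}. A set
$K\subseteq[n]$ is a \emph{cover} of $g$ if each wall involves at most one index
outside $K$.
\end{definition}

Proportional walls can always be merged, because $\sigma(-t)=\sigma(t)-t$.

\begin{definition}[Block]
Let $\lambda,r_1,\dots,r_{n-1}$ be a basis of $V$. A \emph{block} on $V$ is a
product
\[
B=\frac{c}{\lambda^2}\prod_{s=1}^{n-1}f_s,\qquad
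f_s=\frac1{r_s}\quad\text{or}\quad
f_s=\frac1{r_s}-\frac1{r_s-\alpha_s\lambda},
\]
with $c\in\R$ and $\alpha_s\ne0$. The factorization is part of the data. We call
$\lambda$ the \emph{axis}. A factor of the first kind is \emph{single} and has the
\emph{pole} $r_s$. A factor of the second kind is \emph{double} and has the poles
$r_s$ and $r_s-\alpha_s\lambda$. The \emph{wall} of $f_s$ is the form
$\ell_s\in V^*$ with $\ell_s(r_s)=1$ that vanishes on the other basis vectors.
\end{definition}

Replacing $r_s$ by $r_s-\alpha_s\lambda$ changes no wall. So we may \emph{break} a
double factor, that is, write $B$ as a sum of two blocks with the same walls in
which this factor is single. We may also rescale the basis vectors, adjusting $c$
and the $\alpha_s$.

\begin{definition}[Type]
Let $K\subseteq T\subseteq[n]$. A block on $\R^n$ has \emph{type} $(K,T)$ if
\begin{itemize}
\item its double factors are indexed by the $i\notin T$ and have walls
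$\ell_i\in x_i+\langle x_K\rangle$, and
\item its $|T|-1$ single factors have walls in $\langle x_T\rangle$.
\end{itemize}
Its \emph{signature} is the set of hyperplanes $\{\ker\ell_i:i\notin T\}$.
\end{definition}

\begin{definition}[Expansion]
Fix integers $m\ge n\ge2$. For integers $k\ge0$ and $D\ge1$, a
\emph{$(k,D)$-expansion} is a finite sum $\Omega_n=\sum_tB_t$ of blocks with the
following properties.
\begin{itemize}
\item Each $B_t$ is assigned a type $(K_t,T_t)$ with $|K_t|=k$ and $|T_t|\le D$.
\item All signatures are subsets of one set of at most $m$ hyperplanes.
\item No signature occurs more than $m^{4D}$ times.
\end{itemize}
\end{definition}

The total number of blocks is not restricted, and it may be exponential in $n$.
Note that $k\le D$, and that a $(k,D)$-expansion is also a $(k,D')$-expansion for
every $D'\ge D$.

\subsection{Ideas for proving Theorem~\ref{thm:main}}

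If the variables of a cover are held fixed, a ridge sum becomes a sum of
univariate functions. If all neurons had a common small cover, this would already
prevent them from computing the maximum. The exact constructions escape because
neurons with different covers cancel one another. We show that such cancellation
requires many neurons. There are three steps.

\begin{itemize}
\item A random restriction of the inputs gives every neuron a small cover of its
own. This is the only use of the bound on the fan-in.
\item The Laplace transform converts the restricted network into an expansion of
$\Omega_n$.
\item We shrink all covers by one element. After a partial fraction decomposition,
the blocks that make heavy use of every element of their cover cancel among
themselves. In each remaining block, some element is used by few walls and can be
removed.
\end{itemize}

These steps are the following three theorems, proved in
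Sections~\ref{sec:restrict}, \ref{sec:laplace} and~\ref{sec:elim}.

\begin{theorem}\label{thm:restrict}
Consider a network as in Theorem~\ref{thm:main}, with $\varphi=d^2/F>1$. Let
$n=\lfloor\varphi^{1/8}\rfloor$, and let $h$ be the least integer with
$\varphi^{h/4}>m$. If $2h<n$, then
\begin{equation}\label{eq:hom}
\MAX_n=g_0+\sum_{j=1}^{m}c_j\,\sigma(g_j)\qquad\text{on }\R^n,
\end{equation}
where the $g_j$ are ridge sums with at most $m$ wall hyperplanes in total, and each
of $g_1,\dots,g_m$ has a cover of size $2h$.
\end{theorem}

\begin{theorem}\label{thm:laplace}
Let $m\ge n>\kappa\ge1$. Suppose that \eqref{eq:hom} holds with ridge sums that
have at most $m$ wall hyperplanes in total, and that each of $g_1,\dots,g_m$ has a
cover of size $\kappa$. Then there is a $(\kappa,2\kappa+1)$-expansion.
\end{theorem}

\begin{theorem}\label{thm:elim}
Let $m\ge n\ge20D$, and suppose that there is a $(k,D)$-expansion. Then $k\ge1$,
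and there is a $(k-1,D^*)$-expansion with $D^*=36\,(k^2+\lceil\log m\rceil)\,D$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Near the origin, $\MAX_d$ is not constant along any direction. So the forms
$\ell_i$ in \eqref{eq:net} have rank $d$, and $m\ge d\ge\max\{3,\varphi^{1/2}\}$,
where $\varphi=d^2/F$. By decreasing $c$, we may assume that $\varphi$ exceeds a
large absolute constant. Take $n$ and $h$ from Theorem~\ref{thm:restrict}. The
minimality of $h$ gives
\begin{equation}\label{eq:h}
h\le1+\frac{4\log m}{\log\varphi}\le\frac{6\log m}{\log\varphi}.
\end{equation}
If $2h\ge n$, this yields $\log m\ge n\log\varphi/12\ge(\log\varphi)^2$, and we are
done.

Otherwise put $\kappa=2h$ and $\Gamma=36(\kappa^2+\lceil\log m\rceil)$.
Theorems~\ref{thm:restrict} and~\ref{thm:laplace} give a
$(\kappa,2\kappa+1)$-expansion. Suppose that $n\ge20(2\kappa+1)\Gamma^\kappa$.
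Applying Theorem~\ref{thm:elim} $\kappa$ times, we obtain a $(0,D)$-expansion with
$n\ge20D$, which the same theorem excludes. Hence
\[
n<20(2\kappa+1)\Gamma^\kappa .
\]
By \eqref{eq:h}, $\log\Gamma=O(\log\log m)$. Taking logarithms, we find
\[
\log\varphi=O(\kappa\log\log m)=O\Big(\frac{\log m\cdot\log\log m}{\log\varphi}\Big),
\]
which is \eqref{eq:main}. For the last assertion, note that either
$\log m\ge(\log d)^2$ or $\log\log m\le2\log\log d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:restrict}}\label{sec:restrict}

\textbf{Step 1: Choose the variables.}
Call a first-layer neuron \emph{narrow} if its form $\ell_i$ involves fewer than
$h$ indices. To each second-layer neuron we attach a graph on $[d]$, in which two
indices are adjacent if one of its narrow inputs involves both. This graph has at
most $Fh^2$ edges.

Let $X$ be a uniformly random $n$-element subset of $[d]$. It contains a given
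$s$-element set with probability at most $(n/d)^s$. Since $d\ge\varphi^{1/2}$, it
contains all indices involved in a given neuron that is not narrow with
probability at most $(n/d)^h\le\varphi^{-h/4}$. Since $h<n\le\varphi^{1/8}$, it
contains $h$ disjoint edges of a given graph with probability at most
\[
(Fh^2)^h\Big(\frac nd\Big)^{2h}=\Big(\frac{h^2n^2}{\varphi}\Big)^h\le\varphi^{-h/4}.
\]
As $m\varphi^{-h/4}<1$, we can fix an $X$ for which none of these events occurs.
For each second-layer neuron, take the endpoints of a maximal matching of its graph
inside $X$, and enlarge them to a set $K_j\subseteq X$ of size $2h$. An input of
this neuron that involves only indices in $X$ is narrow. By the maximality of the
matching, it involves at most one index outside $K_j$.

\medskip\noindent
\textbf{Step 2: Localize.}
Choose a point $p$ close to the origin with $p_i=0$ for $i\in X$ and $p_i<0$ for
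$i\notin X$. For a generic such $p$, we have $\ell_i(p)+b_i'\ne0$ whenever $\ell_i$
involves an index outside $X$.

For small $y\in\R^X$ we have $\MAX_d(p+y)=\MAX_n(y)$. Each first-layer neuron is
either affine in $y$, or equal to $\sigma(\ell_i(y))$ with
$\ell_i\in\langle x_X\rangle$. Hence the argument of the $j$-th second-layer neuron
is a constant plus a ridge sum $g_j(y)$ with cover $K_j$. If the constant is
nonzero, the neuron itself is a constant plus a ridge sum for small $y$, and we
collect these ridge sums in $g_0$. Setting $y=0$ shows that the constants in the
output cancel. After adding zero terms, we have \eqref{eq:hom} for small $y$. Both
sides are positively homogeneous, so it holds on all of $\R^X\cong\R^n$. \qed

\section{Proof of Theorem~\ref{thm:laplace}}\label{sec:laplace}

\textbf{Step 1: The transform.}
We use the following classical facts, see \cite[Chapters 6 and 8]{Bar}.

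\begin{lemma}\label{lem:val}
There is a linear map $\Phi$ from the span of the indicator functions of polyhedral
cones in $\R^n$ to the rational functions of $\xi$, with these properties.
\begin{enumerate}[(a)]
\item If $C$ contains no line, then $\Phi(1_C)=\int_Ce^{-\xi(x)}\,dx$ for all $\xi$
that are positive on $C\setminus\{0\}$.
\item If $C$ contains a line, then $\Phi(1_C)=0$.
\item If $P$ is a nonempty polyhedron with recession cone $C$, then
$\Phi(1_C)=\sum_w\Phi(1_{C(P,w)})$, where $w$ runs over the vertices of $P$ and
$C(P,w)$ is the cone generated by $P-w$.
\end{enumerate}
\end{lemma}

Cones of lower dimension are mapped to $0$, so $\Phi$ ignores null sets. Let $f$ be
continuous, piecewise linear and positively homogeneous. Its partial derivatives
are combinations of indicators of cones, and $f=\sum_ix_i\,\partial_if$ almost
everywhere. Define
\[
\Lap f=-\sum_{i=1}^n\frac{\partial}{\partial\xi_i}\Phi(\partial_if).
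\]
The map $\Lap$ is linear. If $f=\sum_Ca_C1_C$ almost everywhere, with linear forms
$a_C$, then $\Lap f$ is the sum of the rational functions
$\int_Ca_C(x)e^{-\xi(x)}dx$ over those $C$ that contain no line.

In particular, $\Lap$ annihilates ridge sums, since $n\ge2$. It also annihilates
functions that do not depend on some variable. By inclusion and exclusion,
$\MAX_n=\sum_{\emptyset\ne J\subseteq[n]}(-1)^{|J|-1}\sigma(\min_{i\in J}x_i)$.
Only $J=[n]$ contributes to the transform, so
\begin{equation}\label{eq:Lmax}
\Lap\MAX_n=(-1)^{n-1}\int_0^\infty\prod_{i=1}^n\frac{e^{-t\xi_i}}{\xi_i}\,dt
=(-1)^{n-1}\Omega_n .
\end{equation}

\medskip\noindent
\textbf{Step 2: The transform of a neuron.}

\begin{lemma}\label{lem:neuron}
Let $g$ be a ridge sum with at most $m$ walls. Then $\Lap\sigma(g)$ is a sum of
blocks all of whose factors are double. The walls of each block are $n-1$ linearly
independent walls of $g$, and each set of walls occurs at most $m+1$ times.
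\end{lemma}

\begin{proof}
First suppose that $g=a+\sum_{s=1}^{n-1}\alpha_s\sigma(\ell_s)$, where
$a,\ell_1,\dots,\ell_{n-1}$ is a basis. Let $\lambda,r_1,\dots,r_{n-1}$ be the dual
basis. We fix the signs of the $\ell_s$ and integrate first in the coordinate $a$,
using $\int\sigma(a+t)e^{-\lambda a}da=e^{\lambda t}/\lambda^2$. Integrating in the
$\ell_s$ and summing over the signs gives
\[
\Lap\sigma(g)=\frac{|\det(\lambda,r_1,\dots,r_{n-1})|}{\lambda^2}
\prod_{s=1}^{n-1}\Big(\frac1{r_s-\alpha_s\lambda}-\frac1{r_s}\Big).
\]
This is a block with walls $\ell_1,\dots,\ell_{n-1}$.

For a general $g=a+\sum_i\alpha_i\sigma(\ell_i)$, put
$\tilde g=a-\delta_0+\sum_i\alpha_i\sigma(\ell_i-\delta_i)$. We choose the shifts
generically. Then the hyperplanes $\{\ell_i=\delta_i\}$ through any one point have
independent normals, and $\tilde g\ne0$ wherever $n$ of them meet.

For a sign vector $\theta$, let $a_\theta=a+\sum_{\theta_i=1}\alpha_i\ell_i$ and
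\[
P_\theta=\{x:\ \theta_i(\ell_i(x)-\delta_i)\ge0\text{ for all }i,\ \ \tilde g(x)\ge0\}.
\]
If the polyhedron $P_\theta$ is nonempty, its recession cone is
$C_\theta=\{\theta_i\ell_i\ge0\text{ for all }i,\ a_\theta\ge0\}$. It is nonempty
whenever $a_\theta\ne0$ and $C_\theta$ has interior. Hence
$\sigma(g)=\sum_{P_\theta\ne\emptyset}a_\theta1_{C_\theta}$ almost everywhere. We
apply Lemma~\ref{lem:val}(c) to each $P_\theta$ and group the terms by the vertex
$w$. There are two kinds of vertices.
\begin{itemize}
\item Exactly $n$ hyperplanes pass through $w$, and $\tilde g(w)>0$. Then
$\sum_{P_\theta\ni w}a_\theta1_{C(P_\theta,w)}$ is a ridge sum almost everywhere,
and it contributes $0$.
\item Exactly $n-1$ hyperplanes pass through $w$, $\tilde g(w)=0$, and their forms
together with $a_\theta$ are a basis. Then the same sum is a neuron of the special
form treated above, with these $n-1$ walls.
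\end{itemize}
In both cases $w$ is a vertex of every $P_\theta$ that contains it. Finally,
$\tilde g$ has at most $m+1$ affine pieces on the line cut out by $n-1$ given
hyperplanes, so this line carries at most $m+1$ vertices of the second kind.
\end{proof}

\medskip\noindent
\textbf{Step 3: Types and multiplicities.}
We apply $\Lap$ to \eqref{eq:hom}. By \eqref{eq:Lmax} and Lemma~\ref{lem:neuron},
$\Omega_n$ is a sum of blocks. Consider one that comes from $g_j$, and let $K$ be
the cover of $g_j$. Each of its $n-1$ walls involves at most one index outside $K$.
The walls are independent, so at most one index outside $K$ is involved in no wall.
Counting the walls, at most $\kappa$ indices outside $K$ are involved in two or more.

Let $T$ consist of $K$ and these exceptional indices, so $|T|\le2\kappa+1$. Each
$i\notin T$ is involved in exactly one wall, which after rescaling lies in
$x_i+\langle x_K\rangle$. The other $|T|-1$ walls lie in $\langle x_T\rangle$.
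Breaking their factors, we obtain at most $2^{2\kappa}$ blocks of type $(K,T)$.

To specify a block with a given signature, it suffices to choose $j$, the at most
$2\kappa$ remaining walls, one of $m+1$ blocks in Lemma~\ref{lem:neuron}, and one
of $2^{2\kappa}$ summands. So each signature occurs at most
$m\cdot m^{2\kappa}(m+1)2^{2\kappa}\le m^{4(2\kappa+1)}$ times. \qed

\section{Proof of Theorem~\ref{thm:elim}}\label{sec:elim}

\textbf{Step 1: Residues and splitting.}
Let $0\ne r\in V$. If a rational function $\Psi$ on $V^*$ has at most a simple pole
along $r=0$, we put $\Res_r\Psi=(r\Psi)|_{r=0}$. This is a rational function on
$(V/\R r)^*$. It is nonzero exactly when $\Psi$ has a pole along $r=0$.

\begin{lemma}\label{lem:res}
\begin{enumerate}[(a)]
\item In a block of type $(K,T)$, both poles of the double factor with index $i$
lie in $e_i+\R\lambda$.
\item A block $B$ with at least two double factors is a polynomial divided by the
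product of its poles, no two of which are proportional. If $r$ is proportional to
none of them, then $\Res_rB=0$. Otherwise $\Res_rB$ is the block on $V/\R r$
obtained by deleting the factor with that pole and adjusting the constant. The
other factors keep their walls.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every wall vanishes on $e_i-r_i$, and the common kernel of the walls is
$\R\lambda$.

(b) A double factor equals $-\alpha_s\lambda/(r_s(r_s-\alpha_s\lambda))$, so two of
them cancel $\lambda^{-2}$. If $r$ is a pole of $f_s$, then $rf_s=\pm1$ on $r=0$.
The vectors $\lambda$ and $r_{s'}$, $s'\ne s$, form a basis of $V/\R r$, and the
walls $\ell_{s'}$ vanish on $r$.
\end{proof}

Let $K=\{q_1<\dots<q_k\}$. A \emph{chain} for $K$ is a sequence of vectors
\[
u_j\in e_{q_j}+\R^{[n]\setminus\{q_1,\dots,q_j\}},\qquad j=1,\dots,k .
\]
Its span $E$ is a complement of $\R^{[n]\setminus K}$. So for each $q\in K$ there
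is a unique $w_q\in\R^{[n]\setminus K}$ with $e_q+w_q\in E$. We call the $w_q$ the
\emph{columns} of the chain.

A block of type $(K,T)$ is \emph{split} along this chain if it has the form
$B'/(u_1\cdots u_k)$, where $B'$ is a block on $\R^{[n]\setminus K}$. The walls of
its double factors then vanish on $E$, so they are
\begin{equation}\label{eq:walls}
\ell_i=x_i-\sum_{q\in K}(w_q)_i\,x_q\qquad(i\notin T).
\end{equation}

\begin{lemma}\label{lem:split}
A block $B$ of type $(K,T)$ with $|K|=k$ and at least $k+2$ double factors is a sum
of at most $(2n)^k$ split blocks. Each has a type $(K,T')$ with $|T'|\le|T|+k$, and
its signature is obtained from that of $B$ by deleting at most $k$ hyperplanes.
\end{lemma}

\begin{proof}
As a function of $\xi_{q_1}$, the block has simple poles. It tends to $0$ at
infinity, because every basis contains a vector that involves $q_1$. Hence
$B=\sum_u(\Res_uB)/u$, where $u$ runs over the at most $2n$ poles that involve
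$q_1$, scaled to have $q_1$-th coefficient $1$. Here $\R^n/\R u$ is identified with
$\R^{[n]\setminus\{q_1\}}$. We repeat this in each residue with $q_2,\dots,q_k$.

By Lemma~\ref{lem:res}(b), each resulting term is $B'/(u_1\cdots u_k)$, where $B'$
arises from $B$ by deleting $k$ factors. This term is a block on $\R^n$. The
factors of $B'$ have their old walls, since these vanish on $u_1,\dots,u_k$. The
walls of the factors $1/u_j$ vanish on $\R^{[n]\setminus K}$, so they lie in
$\langle x_K\rangle$. We let $T'$ consist of $T$ and the indices of the deleted
double factors.
\end{proof}

\medskip\noindent
\textbf{Step 2: Two nonvanishing lemmas.}
The first lemma is where the size of the network enters. Its proof is a halving
argument of a kind that is standard for sparse polynomials.

\begin{lemma}\label{lem:size}
Let $Q(\zeta)=\sum_{t=1}^M\prod_iq_{ti}(\zeta_i)$ be nonzero, where each $q_{ti}$ is
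a linear combination of at most two real exponentials. Then there are at most
$3\log M$ indices $i$ such that both $Q$ and $\partial Q/\partial\zeta_i$ vanish on
$\zeta_i=0$.
\end{lemma}

\begin{proof}
Let $i$ be such an index, and write $Q=\sum_be^{b\zeta_i}Q_b$ with $Q_b$ free of
$\zeta_i$. Then $\sum_bQ_b=\sum_bbQ_b=0$, so at least three of the $Q_b$ are
nonzero. Each product contributes to at most two of them. Hence some nonzero $Q_b$
is a sum of at most $2M/3$ products, and it inherits the vanishing at the other
indices. Repeating this shows that the number of such indices is at most
$\log M/\log(3/2)\le3\log M$.
\end{proof}

The second lemma is a form of the injectivity of inclusion matrices \cite{Kan}.

\begin{lemma}\label{lem:lef}
Let $A$ be a finite set, and let each of $v_1,\dots,v_L\in\R^A$ have at least $2L$
nonzero coordinates. Then
$\partial_{v_1}\cdots\partial_{v_L}\prod_{i\in A}\zeta_i\ne0$.
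\end{lemma}

\begin{proof}
It suffices to show that $\partial_vP\ne0$ whenever $P\ne0$ is multilinear and
homogeneous of degree greater than $|A|-L$, and $J=\supp v$ has at least $2L$
elements. After rescaling the variables,
$\partial_v=\sum_{i\in J}\partial/\partial\zeta_i$. We may assume that $P$ is
homogeneous of degree $j$ in the variables of $J$. Then $j>|J|-L\ge|J|/2$. Give the
multilinear polynomials the inner product in which the monomials are orthonormal.
On such $P$, the operator $\partial_v^*\partial_v-\partial_v\partial_v^*$ is
multiplication by $2j-|J|$. So $\|\partial_vP\|^2\ge(2j-|J|)\|P\|^2>0$.
\end{proof}

\medskip\noindent
\textbf{Step 3: Cancellation within a group.}
Consider a sum of split blocks. A \emph{group} consists of all summands that have
the same set $K$ and the same chain.

\begin{proposition}\label{prop:cancel}
Let $n\ge10D$, and let $\Omega_n=\sum_tB_t$, where each $B_t$ is a split block of
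type $(K_t,T_t)$ with $|K_t|=k$ and $|T_t|\le D$. Suppose that a group has at most
$M$ members, and that each column of its chain has more than
\[
7D+2k^2(D+1)+3\log M
\]
nonzero coordinates. Then the members of this group sum to zero.
\end{proposition}

\begin{proof}
Let $K$, $u_1,\dots,u_k$, $E$ and $w_q$ belong to the group, and put
$V'=\R^{[n]\setminus K}\cong\R^n/E$. The sum of the group is $G/(u_1\cdots u_k)$,
where $G$ is a sum of at most $M$ blocks on $V'$. Suppose that $G\ne0$. We call the
blocks with $K_t\ne K$ \emph{foreign}.

We shall take at most $k+5D$ residues of the identity $\Omega_n=\sum_tB_t$. Each
block starts with at least $9D$ double factors, so Lemma~\ref{lem:res}(b) applies
throughout. Any $n$ of the $n+1$ poles of $\Omega_n$ are independent, so its poles
also stay simple. A block \emph{survives} if its current residue is nonzero.

\smallskip
\emph{(i) Isolating the group.}
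Take the residues at $u_1,\dots,u_k$, in this order. In a split block with
$K_t=K$, the only pole that involves $q_1$ is the first vector of its chain. After
the residue there, the only pole that involves $q_2$ is the second vector, and so
on. Thus all other groups with $K_t=K$ disappear, and our group becomes $G$.

In each block of $G$, the walls of the double factors restrict to the forms $x_i$,
$i\notin T_t$, by \eqref{eq:walls}. Together with Lemma~\ref{lem:res}(a), this gives
\begin{equation}\label{eq:sparse}
\begin{gathered}
\text{the axis $\lambda$ and the poles of single factors lie in $\R^{T_t}$,}\\
\text{and the poles of the double factor $i$ lie in $e_i+\R\lambda$.}
\end{gathered}
\end{equation}

All further residues are taken at poles of the current residue of $G$, which
therefore stays nonzero. Let $S\subseteq V'$ be the span of the vectors used after
$u_k$, and let $G_S$ be the current residue of $G$. Let $U$ be the set of indices
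involved in $S$. Call the indices in $I=[n]\setminus(K\cup U)$ \emph{fresh}, so that
$V'/S=(\R^U/S)\oplus\R^I$. The sets $S$, $U$ and $I$ are updated at each residue.

Some block of the group survives, and $S$ is spanned by poles of $\dim S$ of its
factors. So $|U|\le D+\dim S$ by \eqref{eq:sparse}. As long as $\dim S\le5D$, we have
$|U|\le6D$ and $|I|>D$. Moreover, a surviving block of the group still has the
double factor $i$ for every $i\in I\setminus T_t$.

\smallskip
\emph{(ii) Removing the target.}
We claim that $G_S$ has a pole that involves a fresh index and is not proportional,
modulo $S$, to any $e_i$ with $i\in I$. Otherwise $G_S\prod_{i\in I}\xi_i$ is a
nonzero polynomial in $(\xi_i)_{i\in I}$, with coefficients rational in the other
variables. Multiply all the $\xi_i$, $i\in I$, by $R$, and let $R\to\infty$ at a
generic point. In each surviving block of the group, at least $|I|$ of the basis
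vectors involve a fresh index. If the axis is among them, the block is
$O(R^{-|I|-1})$, because the axis occurs squared. If not, the block is again
$O(R^{-|I|-1})$, because a double factor with index in $I\setminus T_t$ is
$O(R^{-2})$. So the polynomial tends to $0$, which is impossible.

Starting from $S=0$, we take $4D+1$ successive residues at such poles. By
induction, $S$ contains no vector $e_i$. Indeed, if adding the pole $r$ brought
$e_i$ into $S$, then $r$ would be proportional to $e_i$ modulo the previous $S$.
This is excluded for fresh $i$ by the choice of $r$, and for $i\in U$ because $r$
involves a fresh index.

The residue of $\Omega_n$ is now zero. Otherwise $E+S$ would be spanned by $k+4D+1$
of the vectors $e_1,\dots,e_n,e_1+\dots+e_n$. It would then contain some $e_i$ with
$i\notin K$, and this vector would lie in $(E+S)\cap V'=S$.

\smallskip
\emph{(iii) A common axis.}
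Consider any surviving block, foreign or not. It had at most $D-1$ single factors.
So the residues in (ii) deleted at least $3D+2$ double factors, and at least $2D+2$
of these have an index $i\notin K$. For each such $i$, the image of $e_i$ in $V'/S$
is a nonzero multiple of the axis, by Lemma~\ref{lem:res}(a).

At most one line in $V'/S$ contains the images of $2D+2$ of the vectors $e_i$. Two
such lines would give two families of $2D+1$ independent vectors in $S$ with
disjoint supports, whereas $\dim S=4D+1$. So, after rescaling, all surviving blocks
have the same axis $\tau$. It lies in $\R^U/S$, since two vectors $e_i$ with
proportional images have their indices in $U$.

Next, as long as $G_S$ has a pole that involves a fresh index and is not
proportional to any $e_i-b\tau$ with $i\in I$ and $b\in\R$, we take the residue
there. By \eqref{eq:sparse}, each such step deletes a single factor from every
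block of the group that survives it. So we stop after at most $D-1$ steps, with
$\dim S\le5D$. From now on $S$, $U$ and $I$ are fixed. We have
\begin{equation}\label{eq:rel}
G_S+\sum_{\text{foreign}}B=0,\qquad G_S\ne0,
\end{equation}
where the sum runs over the residues of the surviving foreign blocks. Every pole of
$G_S$ that involves a fresh index has the form $e_i-b\tau$.

\smallskip
\emph{(iv) Passing to exponential sums.}
Let $H=\{\xi\in(V'/S)^*:\xi(\tau)=1\}$, let $H_0$ be the parallel linear subspace,
and let $\nu=\dim H_0$. For a surviving block with basis $\tau,r_1,\dots,r_\nu$, the
$r_s$ are coordinates on $H_0$, and its walls $\ell_s$ are the dual basis of $H_0$.
Let $a\in H$ be the point where all $r_s$ vanish, and let
$\omega=c/(r_1\cdots r_\nu)$ on $H_0$. Expanding the double factors gives
\[
B(\xi)=\sum_J(-1)^{|J|}\,\omega\Big(\xi-a-\sum_{s\in J}\alpha_s\ell_s\Big)
\qquad(\xi\in H),
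\]
where $J$ runs over the sets of double factors.

So a sum $\Psi$ of such blocks has the form $\sum_{b\in H}\omega_b(\xi-b)$, where
each $\omega_b$ is a combination of reciprocals of products of $\nu$ independent
linear functions on $H_0$. The $\omega_b$ depend only on the function $\Psi$, because
\begin{equation}\label{eq:local}
\omega_b(\eta)=\lim_{\epsilon\to0}\epsilon^\nu\,\Psi(b+\epsilon\eta)
\end{equation}
for generic $\eta\in H_0$. Hence
\[
\widehat\Psi(\zeta,\eta)=\sum_be^{b(\zeta)}\omega_b(\eta)
\qquad(\zeta\in V',\ \eta\in H_0)
\]
defines a linear and injective operation. For a block it gives
\begin{equation}\label{eq:hat}
\widehat B(\zeta,\eta)=\omega(\eta)\,e^{a(\zeta)}
\prod_{s\text{ double}}\big(1-e^{\alpha_s\ell_s(\zeta)}\big).
\end{equation}

Take $\Psi=G_S$. By \eqref{eq:local} and the end of (iii), each
$\omega_b(\eta)\prod_{i\in I}\eta_i$ is a polynomial in $(\eta_i)_{i\in I}$. It stays
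bounded when these variables are multiplied by $R\to\infty$, since at least $|I|$
of any $\nu$ independent linear functions depend on them. So it does not depend on
them at all. Therefore
\begin{equation}\label{eq:Q}
\widehat{G_S}(\zeta,\eta)=\frac{Q(\zeta,\eta)}{\prod_{i\in I}\eta_i},
\qquad Q\ne0\text{ is independent of }(\eta_i)_{i\in I}.
\end{equation}

\smallskip
\emph{(v) Choosing test variables.}
Fix generic values of $\eta$ and of $(\zeta_i)_{i\in U}$. By \eqref{eq:hat}, $Q$
becomes a nonzero function of $(\zeta_i)_{i\in I}$ of the form in
Lemma~\ref{lem:size}, with at most $M$ terms. In the term of the block $t$, the
factor $q_{ti}$ vanishes at $0$ whenever $i\notin T_t$.

Let $Z\subseteq I$ be a maximal set such that $Q$ stays nonzero when $\zeta_i=0$ for
all $i\in Z$. Then $|Z|\le D$. After this substitution, $Q$ vanishes on each
hyperplane $\zeta_i=0$ with $i\in I\setminus Z$.

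We now build a set $A\subseteq I\setminus Z$, one element at a time, so that
\[
Q_A=\Big(\prod_{i\in A}\frac{\partial}{\partial\zeta_i}\Big)Q\,
\Big|_{\zeta_i=0\ (i\in A\cup Z)}\ \ne\ 0 .
\]
The function $Q_A$ has the form in Lemma~\ref{lem:size}, and it vanishes on each
remaining coordinate hyperplane. So all but at most $3\log M$ of the remaining
indices can be added to $A$. For each $q\in K$ in turn, we add $2k(D+1)$ new indices
from $\supp w_q$. The hypothesis on the columns allows this, because
$|U|+|Z|\le7D$ and $|A|\le2k^2(D+1)$ throughout.

Let $w_q^A\in\R^A$ be the restriction of $w_q$ to $A$. Define a linear operation
$\Lambda$ on entire functions of $\zeta$ as follows: set $\zeta_i=0$ for $i\in Z$,
take the homogeneous part of degree $|A|$ of the Taylor series in
$(\zeta_i)_{i\in A}$, and apply $\prod_{q\in K}(\partial_{w_q^A})^{D+1}$. For $Q$,
that homogeneous part is $Q_A\prod_{i\in A}\zeta_i$. So Lemma~\ref{lem:lef}, with
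$L=k(D+1)$, gives
\begin{equation}\label{eq:nonzero}
\Lambda Q\ne0 .
\end{equation}

\smallskip
\emph{(vi) Removing the foreign blocks.}
Let $\eta$ and $\zeta$ vary again. Since $A$ consists of fresh indices, we have
$H_0=\langle x_A\rangle\oplus H_1$, where $H_1$ is defined by $\eta_i=0$ for
$i\in A$. In the identity $\widehat{G_S}+\sum_{\text{foreign}}\widehat B=0$, which
follows from \eqref{eq:rel}, multiply the $H_1$-component of $\eta$ by $\epsilon$.
Then multiply the identity by $\epsilon^{\nu-|A|}$ and let $\epsilon\to0$. The term
$\widehat{G_S}$ is unchanged, by \eqref{eq:Q} and its homogeneity of degree $-\nu$
in $\eta$.

In a foreign block, at most $\nu-|A|$ of the coordinates $r_s$ vanish on
$\langle x_A\rangle$. So its limit exists, and it is zero unless exactly $\nu-|A|$
of them do. In that case the walls of the other $|A|$ factors, restricted to $V'$,
lie in $\langle x_A\rangle$, and the limit has the form \eqref{eq:hat} with a
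different $\omega$.

For such a block choose $q\in K\setminus K_t$, which exists because $|K_t|=|K|$.
Among these $|A|$ factors, at most $D-1$ are single and at most one is the double
factor with index $q$. Each of the others has a wall in
$x_i+\langle x_{K_t}\rangle$ with $i\ne q$, which vanishes on $e_q$. This wall also
vanishes on $e_q+w_q\in E$. Hence it vanishes on $w_q$, and so on $w_q^A$.

Thus \eqref{eq:hat} contains at least $|A|-D$ factors that depend only on
$(\zeta_i)_{i\in A}$, vanish at $0$, and are constant in the direction $w_q^A$. It
follows that its homogeneous part of degree $|A|$ has degree at most $D$ in that
direction, so $\Lambda$ annihilates it. We conclude that $\Lambda Q=0$, which
contradicts \eqref{eq:nonzero}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elim}]
Put $D'=2D$, so that $n\ge10D'$. We apply Lemma~\ref{lem:split} to every block of
the expansion. This writes $\Omega_n$ as a sum of split blocks with $|T_t|\le D'$.
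Each signature now occurs at most $m^{4D}(m+1)^k(2n)^k\le m^{4D'}$ times.

Within a group, the signature is determined by $T_t$, by \eqref{eq:walls}. So a group
has at most $(n+1)^{D'}m^{4D'}\le m^{6D'}$ members. Put
\[
N=\big(7+4k^2+18\lceil\log m\rceil\big)D' .
\]
By Proposition~\ref{prop:cancel}, applied with $D'$ and $M=m^{6D'}$, a group sums to
zero if each of its columns has more than $N$ nonzero coordinates. We delete all
such groups. If $k=0$, the condition is vacuous, and we obtain $\Omega_n=0$. Hence
$k\ge1$.

Each remaining block has a column $w_q$ with at most $N$ nonzero coordinates. We
break its double factors with indices in $\supp w_q$. By \eqref{eq:walls}, this gives
at most $2^N$ blocks of type $(K\setminus\{q\},\,T\cup\supp w_q)$. Their signatures
have lost at most $N$ hyperplanes. So each signature occurs at most
$m^{4D'}(m+1)^N2^N\le m^{4(D'+N)}$ times, and we have a $(k-1,D'+N)$-expansion.
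Finally,
\[
D'+N=\big(16+8k^2+36\lceil\log m\rceil\big)D\le D^*.\qedhere
\]
\end{proof}

\section{Extension to Other Functions and to Polytopes}

Since Theorem~\ref{thm:main} is local, it transfers to any function that has a
corner of the same shape.

\begin{proof}[Proof of Theorem~\ref{thm:vertex}]
An invertible affine change of the input affects neither the size nor the fan-in.
So we may assume that $p=0$, $v_0=e_1+\dots+e_d$, and $v_i=-e_i$ for $i\ge1$. The
cones at $p$ are then the regions of linearity of $\MAX_d$. Near $0$, the function
$f$ is determined by $f(0)$ and its slopes along $v_0,\dots,v_d$. Subtracting the
affine function with the same value at $0$ and the same slopes along
$v_1,\dots,v_d$ leaves $\gamma\MAX_d$. Here $\gamma\ne0$, because $f$ is not affine
near $p$.

Near $0$, an affine function costs one neuron in each layer, with large biases.
After dividing the output by $\gamma$, we obtain a network for $\MAX_d$ of size
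$m+2$ and fan-in at most $F$. Its first layer has at least $d$ neurons, so $m\ge3$,
and Theorem~\ref{thm:main} gives the claim.
\end{proof}

In geometric language, \cite{BHRSY} shows that a simplex is a signed Minkowski sum
of paramids. Our bound shows that polynomially many never suffice, even if much
more general summands are allowed.

\begin{corollary}
Let $0<\varepsilon\le1$, and let $\Delta\subset\R^d$ be a $d$-dimensional simplex.
Suppose that
\[
\Delta+P_1+\dots+P_s=P_{s+1}+\dots+P_N,
\]
where each $P_j$ is the convex hull of two zonotopes with at most
$d^{2-\varepsilon}$ generators each. Then
$N\ge d^{\,c_\varepsilon'\log d/\log\log d}$ for all large $d$, where
$c_\varepsilon'>0$ depends only on $\varepsilon$.
\end{corollary}

\begin{proof}
The support function $h_Z$ of a zonotope is a ridge sum with at most one wall for
each generator. The support function of the convex hull of $Z$ and $Z'$ is
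$h_{Z'}+\sigma(h_Z-h_{Z'})$. Support functions are additive under Minkowski sums.
So $h_\Delta$ is computed by a two-hidden-layer network of size $O(Nd^2)$ and fan-in
at most $2d^{2-\varepsilon}+2$. It has a simple vertex at the origin, and
Theorem~\ref{thm:vertex} applies.
\end{proof}

\begin{remark}
In Section~\ref{sec:restrict}, the bound $F$ is used only for narrow inputs. A
second-layer neuron may have any number of further inputs that involve at least $h$
variables. When $m$ is polynomial in $d$ and $F=d^{2-\varepsilon}$, the threshold
$h$ is a constant.
\end{remark}

\section{Conclusions and future directions}

Two hidden layers can reproduce any continuous piecewise linear function on a
polytope decomposition. At subquadratic fan-in, however, a single simple vertex
already costs a superpolynomial number of neurons. For such networks, the trifling
region in efficient constructions cannot be removed without extra depth.

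The main open problem is to drop the condition on the fan-in. A neuron in which a
constant fraction of all pairs of variables interact has no small cover on a random
subset of the variables, and our argument does not apply to it. We expect that
polynomial size is impossible in that case as well.

A second problem is the gap between our quasi-polynomial lower bound and the
exponential constructions. The loss comes from the multiplicative growth of $D$ in
Theorem~\ref{thm:elim}. Growth by an additive term that is polynomial in $k$ and
$\log m$ would give a bound of the form $\exp(d^{\Omega(1)})$. Finally, we do not
know whether some larger constant depth allows polynomial size.

\end{document}
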